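# Short Counting Proofs of the Local Shatter Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vorontsov bounded the probability of overfitting by the product of a local shatter coefficient and a hypergeometric tail. We prove this bound, together with its refinement by the local shatter profile, by a single injection and without preliminary lemmas. For training and test samples of equal length $l$, we then estimate the tail by shifting an index in Vandermonde's identity. This gives the Vapnik–Chervonenkis form of the bound, with the factor $\frac32e^{-\varepsilon^2l}$ replaced by $\frac e2e^{-\varepsilon^2l}$. No concentration inequality, reflection principle, Stirling estimate, or numerical verification is used.

A sample can be divided into training and test parts in finitely many ways, so the probability of overfitting can be treated as a ratio of two integers. K.V. Vorontsov developed the Vapnik–Chervonenkis theory from this viewpoint. His main result [1, Theorems 4.2 and 4.3] bounds the ratio in terms of the error patterns that a learning algorithm actually produces. He then passes to the classical exponential form [1, (4.11)] by a tail estimate that goes back to V.N. Vapnik [2] and is not proved in [1].

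We prove this whole chain from the definitions. Its two links are simplified to different degrees. The first already has a short proof by the union bound and the hypergeometric law. We merge these two steps into one count, which is a small gain in form and involves no new principle. The substantial simplification is in the second link. There, two displayed calculations give the optimal constant, for which the proof known to us requires Stirling's formula and a numerical check of 107 sample lengths. The inequalities themselves are not new.

Section 1 fixes the notation. Section 2 proves the main theorem, and Section 3 gives its exponential form. Section 4 deduces the versions for sets of functions and for rules, and Section 5 summarizes the results. Earlier arguments are discussed after the corresponding proofs; none of the proofs relies on a cited result.

## 1. PARTITIONS AND ERROR SETS

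Fix a full sample $X^L=\{x_1,\dots,x_L\}$, whose objects are distinguished by their indices. Let $L=l+k$ with $l,k\ge1$. We write $C_m^s$ for the binomial coefficient and set it to zero unless $0\le s\le m$. Square brackets around a statement denote its truth value, 0 or 1.

There are $N=C_L^l$ partitions of $X^L$ into a training sample $X_n^l$ of length $l$ and a test sample $X_n^k$ of length $k$, where $n=1,\dots,N$. As in [1], probability means the average over partitions: $\mathrm P_n\equiv\frac1N\sum_{n=1}^N$.

The loss is binary and otherwise arbitrary. Thus, every function $a$ has an *error set* $E(a)\subseteq X^L$, consisting of the objects on which its loss is 1. Its *overfitting* on the $n$th partition is
$$
\delta_n(a)=\frac{|E(a)\cap X_n^k|}{k}-\frac{|E(a)\cap X_n^l|}{l}.
$$

A learning algorithm $\mu$ produces the functions $a_n=\mu X_n^l$. The way in which it does so is irrelevant, and we allow $a_1,\dots,a_N$ to be any sequence of functions.

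**Definition 1.1.** Let $D_m$ be the number of distinct $m$-element sets among $E(a_1),\dots,E(a_N)$. The sequence $D_0,\dots,D_L$ is the *local shatter profile*, and its sum $\Delta_L^l$ is the *local shatter coefficient*.

**Definition 1.2.** For $\varepsilon\in[0,1)$, the *probability of overfitting* and its components are
$$
Q_\varepsilon=\mathrm P_n[\delta_n(a_n)\ge\varepsilon]=\sum_{m=0}^LQ_{\varepsilon,m},
\qquad
Q_{\varepsilon,m}=\mathrm P_n[\delta_n(a_n)\ge\varepsilon]\,\bigl[|E(a_n)|=m\bigr].
$$

If $a$ makes $m$ errors in all and $s$ of them fall in $X_n^l$, then $\delta_n(a)=\frac{m-s}k-\frac sl$. Hence
$$
\delta_n(a)\ge\varepsilon
\quad\Longleftrightarrow\quad
s\le s_m^-(\varepsilon)\equiv\Bigl\lfloor\frac lL(m-\varepsilon k)\Bigr\rfloor. \tag{1.1}
$$

**Definition 1.3.** The *hypergeometric tail* and its maximum are
$$
H_L^{l,m}(z)=\frac1N\sum_{0\le s\le z}C_m^sC_{L-m}^{l-s},
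\qquad
\Gamma_L^l(\varepsilon)=\max_{0\le m\le L}H_L^{l,m}\bigl(s_m^-(\varepsilon)\bigr).
$$

## 2. BOUNDS ON THE PROBABILITY OF OVERFITTING

The following statement comprises Theorems 4.2 and 4.3 of [1].

**Theorem 2.1.** *For every sequence $a_1,\dots,a_N$, every $\varepsilon\in[0,1)$, and $m=0,\dots,L$,*
$$
Q_{\varepsilon,m}\le D_mH_L^{l,m}\bigl(s_m^-(\varepsilon)\bigr), \tag{2.1}
$$
$$
Q_\varepsilon\le\sum_{m=0}^LD_mH_L^{l,m}\bigl(s_m^-(\varepsilon)\bigr)\le\Delta_L^l\,\Gamma_L^l(\varepsilon). \tag{2.2}
$$

**Proof.** Encode each partition counted in $Q_{\varepsilon,m}$ by the triple
$$
\bigl(E,\ X_n^l\cap E,\ X_n^l\setminus E\bigr),\qquad E=E(a_n).
$$
The encoding is injective, since the union of the last two entries is $X_n^l$. The first entry has at most $D_m$ values. By (1.1), the second is a choice of $s\le s_m^-(\varepsilon)$ of the $m$ objects in $E$, and the third is a choice of $l-s$ of the other $L-m$ objects. Therefore,
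$$
NQ_{\varepsilon,m}\le D_m\sum_{0\le s\le s_m^-(\varepsilon)}C_m^sC_{L-m}^{l-s}.
$$
This is (2.1), and summation over $m$ gives (2.2). ∎

**Remark 2.1.** If all the $a_n$ coincide, then every triple just counted occurs, and (2.1) is an equality. The exact tail formula for a fixed function [1, (3.2)] is thus a by-product of the proof. In particular, the factor multiplying $D_m$ cannot be reduced.

**Comparison with earlier proofs.** The proof in [1] splits the functions into equivalence classes, chooses representatives, regroups a triple sum by the number of training errors, discards an indicator, and repeats the calculation for a fixed function.

The shortest earlier argument known to us applies the union bound over the error sets and evaluates each term by the hypergeometric law. Derbeko, El-Yaniv, and Meir [3, Section 2.2] present it as Vapnik's, and attribute the version for absolute deviations to Bottou, Cortes, and Vapnik [4]. See also the combinatorial treatments [5, 6]. Our injection performs the same count in one step: its first entry takes the place of the union bound, and the other two take the place of the hypergeometric law.

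## 3. EXPONENTIAL FORM OF THE BOUNDS

For $l=k$, the estimate used in [1] is $\Gamma_{2l}^l(\varepsilon)\le\frac32e^{-\varepsilon^2l}$. We prove it with the smaller constant $e/2=1.359\ldots$. The point is that the overfitting condition allows each term of the tail to be bounded by a term of a complete Vandermonde sum, whose value does not depend on $m$.

**Theorem 3.1.** *If $l=k$ and $\varepsilon\in[0,1)$, then*
$$
\Gamma_{2l}^l(\varepsilon)\le\frac e2\,e^{-\varepsilon^2l},
\qquad\text{and hence}\qquad
Q_\varepsilon\le\Delta_{2l}^l\cdot\frac e2\,e^{-\varepsilon^2l}.
$$

**Proof.** Put $c=\lceil\varepsilon l\rceil$, so that $0\le c\le l$. The condition $s\le s_m^-(\varepsilon)$ now reads $m-2s\ge c$. It places $s+c$ between $s$ and $m-s$. Since a row of Pascal's triangle is symmetric and increases toward its middle, $C_m^s\le C_m^{s+c}$. Consequently, for every $m$,
$$
C_{2l}^l\,H_{2l}^{l,m}\bigl(s_m^-(\varepsilon)\bigr)
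\le\sum_{s\in\mathbb Z}C_m^{s+c}C_{2l-m}^{l-s}
=C_{2l}^{l+c}. \tag{3.1}
$$
The equality is Vandermonde's identity: both sides count the $(l+c)$-element subsets of a set of $m+(2l-m)$ objects.

If $c=0$, then (3.1) gives $\Gamma_{2l}^l(0)\le1$, which suffices. Otherwise, put $t=c/l\in(0,1]$. For $0\le x<1$, we have $\ln\frac{1+x}{1-x}=2\bigl(x+\frac{x^3}3+\cdots\bigr)\ge2x$. Taking $x=j/l$, we obtain
$$
\frac{C_{2l}^{l+c}}{C_{2l}^l}
=\frac l{l+c}\prod_{j=1}^{c-1}\frac{l-j}{l+j}
\le\frac{e^{-c(c-1)/l}}{1+t}
=\frac{e^t}{1+t}\,e^{-c^2/l}
\le\frac e2\,e^{-c^2/l}, \tag{3.2}
$$
because $e^t/(1+t)$ increases on $[0,1]$. Now combine (3.1) and (3.2) and use $c\ge\varepsilon l$. The bound on $Q_\varepsilon$ follows from (2.2). ∎

**Remark 3.1.** No constant below $e/2$ works for all $l$ and $\varepsilon$. Indeed, for $l=m=1$ the tail equals $1/2$, while $\frac e2e^{-\varepsilon^2}\to\frac12$ as $\varepsilon\to1$.

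**Comparison with earlier estimates.** The ratio on the left of (3.2) is the Gnedenko–Korolyuk expression for the tail of the one-sided two-sample Smirnov statistic [7]. Inequality (3.1) therefore also follows from their formula, which is usually derived by reflecting lattice paths. The index shift replaces that derivation.

Inequality (3.2), including the optimal constant, is due to Greene and Wellner [8, Theorem 6(a)], who build on the two-sided result of Wei and Dudley [9]. Their proof treats two ranges of $c$ separately, using Stirling's formula with error terms and Taylor estimates. The lengths $l\le107$ are checked numerically.

The idea of applying $\frac{1-x}{1+x}\le e^{-2x}$ to the factors of this ratio appears in an argument of L. Dümbgen, reproduced in [8, Theorem 3]. He pairs $l+1-j$ with $l+j$ and obtains $\exp\bigl(-c^2/(l+\frac12)\bigr)$. We pair $l-j$ with $l+j$ and retain the unpaired factor $l/(l+c)$, which yields the optimal constant.

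Serfling's martingale inequality [10] gives the related bound $\Gamma_{2l}^l(\varepsilon)\le\exp\bigl(-\varepsilon^2l^2/(l+1)\bigr)$. Both Dümbgen's and Serfling's bounds exceed $\frac32e^{-\varepsilon^2l}$ when $l\ge3$ and $\varepsilon$ is sufficiently close to 1. Thus, neither by itself gives the estimate of [1] on the whole range of $\varepsilon$.

## 4. BOUNDS FOR SETS OF FUNCTIONS AND FOR RULES

Two further versions of the main theorem are stated in [1] without separate proofs. Each follows from Theorem 2.1 by a suitable choice of the sequence $a_n$.

**Uniform deviation.** For a nonempty set of functions $A$, the *growth function* $\Delta^A(L)$ is the largest number of distinct error sets that its members can have on a sample of length $L$.

**Corollary 4.1.** *For every $\varepsilon\in[0,1)$,*
$$
\mathrm P_n\Bigl[\max_{a\in A}\delta_n(a)\ge\varepsilon\Bigr]\le\Delta^A(L)\,\Gamma_L^l(\varepsilon).
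$$
*If $l=k$, the right-hand side is at most $\Delta^A(2l)\cdot\frac e2e^{-\varepsilon^2l}$.*

**Proof.** The function $\delta_n$ takes finitely many values, so we can choose $a_n\in A$ maximizing it. For this sequence, the left-hand side equals $Q_\varepsilon$, and $\Delta_L^l\le\Delta^A(L)$. Apply Theorems 2.1 and 3.1. ∎

**Rules.** Let $y_i$ be the class of $x_i$. A rule of class $y$ is a predicate $\varphi$, with the error set $E(\varphi)=\{x_i:\varphi(x_i)\ne[y_i=y]\}$. Two rules agree on $X^L$ exactly when their error sets coincide.

Suppose that the $n$th partition produces a finite nonempty set of rules $R_n$. Following [1, Section 6], let $D_m'$ be the number of distinct $m$-element error sets of the rules in $R_1\cup\dots\cup R_N$, and put
$$
Q'_{\varepsilon,m}=\mathrm P_n\frac1{|R_n|}\sum_{\varphi\in R_n}[\delta_n(\varphi)\ge\varepsilon]\,\bigl[|E(\varphi)|=m\bigr].
$$

**Corollary 4.2.** *For every $\varepsilon\in[0,1)$ and $m=0,\dots,L$,*
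$$
Q'_{\varepsilon,m}\le D_m'H_L^{l,m}\bigl(s_m^-(\varepsilon)\bigr),
\qquad
\sum_{m=0}^LQ'_{\varepsilon,m}\le\Gamma_L^l(\varepsilon)\sum_{m=0}^LD'_m .
$$

**Proof.** Fix $m$. Let $a_n$ be a rule in $R_n$ with $m$ errors and $\delta_n(a_n)\ge\varepsilon$ if there is one, and any rule in $R_n$ otherwise. For this sequence, $Q'_{\varepsilon,m}\le Q_{\varepsilon,m}$ and $D_m\le D_m'$. The first inequality follows from (2.1), and the second follows by summation. ∎

## 5. CONCLUSIONS

– The local shatter bounds of [1] follow from one injection, for all sample lengths, binary losses, and learning algorithms. This is a condensed form of the known union-bound argument.

– For $l=k$, the overfitting condition implies $C_m^s\le C_m^{s+c}$. This removes the maximum over $m$ and reduces the exponential form of the bound to a single product estimate, with the optimal constant $e/2$.

– The bounds for uniform deviation and for rules are consequences of the same theorem and require no further counting.
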